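# AN ORDER CRITERION FOR APPROXIMATE FIXED POINTS AND COINCIDENCES OF COMMUTATIVE SEMIGROUPS OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite systems of equations $T(a_i)x=T(b_i)x$ have approximate solutions whenever a given commutative monoid acts by nonexpansive mappings on a bounded closed convex subset of a Banach space. This happens exactly when divisibility is a total preorder on the group generated by the differences $a_i-b_i$. For $k$ equations and a cancellative commutative monoid, we find the worst possible residual up to a factor $12k$. The upper bound comes from a Halpern iteration with varying mappings. For one equation and an arbitrary monoid, the worst residual is either zero or the diameter of the set, and an algebraic test decides which. As applications, we characterize the commutative monoids that always have common approximate fixed points, and we find exactly which residuals can be guaranteed for a countable commuting family.

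*2020 Mathematics Subject Classification.* 47H09, 47H10, 47H20, 47J26.

*Key words and phrases.* Nonexpansive semigroup, common approximate fixed point, Halpern iteration, ordered group, Kantorovich distance.

## 1. Introduction

In what follows, $C$ is a nonempty bounded closed convex subset of a real Banach space. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz. Such a mapping may have no fixed point, but always $\inf_{x\in C}\|x-Tx\|=0$. Points with small residual are produced by the iteration of Halpern [2],
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n,\qquad n\ge1, \tag{1}$$
where $u,x_1\in C$. The $O(1/n)$ estimate of the residual for weights of order $2/n$ goes back to Sabach and Shtern [3]. Maingé and Moudafi [4] used a contraction $f$ and a second nonexpansive mapping $S$:
$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\big(\alpha_nSx_n+(1-\alpha_n)Tx_n\big). \tag{2}$$
Alimohammady and Dadashi [1] replaced $T$ by a countable family:
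$$\begin{cases}y_n=\alpha_nSx_n+(1-\alpha_n)T_nx_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\qquad n\ge1.\end{cases} \tag{3}$$
They proved that (3) converges to a common fixed point of the $T_n$ when $\alpha_n/\beta_n\to0$, under further hypotheses on the space, the parameters and the family. Their limit ignores $S$. They contrast this with the theorem of Kimura, Takahashi and Toyoda [5], where $S$ and $T$ are assumed to have a common fixed point and the limit is fixed by both.

Proofs of this kind first show that the residuals tend to zero, and then use the geometry of the space to obtain convergence. For one mapping, the first step needs no geometry. We ask what the first step can deliver for several mappings, by (3) or by any other method.

Some relation between the mappings is needed, as two different constant mappings show. The classical choice is commutativity. Commuting nonexpansive mappings have a common fixed point if $C$ is compact [6], if $C$ is weakly compact and has the hereditary fixed point property [7], or if $C$ is weak\* compact and the mappings are weak\* continuous [8]. For compact $C$, convergent iterations were found by Ishikawa [9] and Suzuki [10]. Without such assumptions, it is a long-standing problem whether even two commuting nonexpansive mappings have common approximate fixed points; see Wiśnicki [11]. For affine actions of discrete groups, the corresponding property is equivalent to amenability [12]. For merely continuous commuting mappings of a compact convex set, Temur [13] recently showed that coincidence points may fail to exist.

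In this paper we answer the question for every commutative semigroup and every finite system of equations. Let a monoid $P$ act on $C$ by nonexpansive mappings $T(p)$, with $\operatorname{diam}C\le1$. For a system $\Sigma$ of equations $T(a_i)x=T(b_i)x$, $1\le i\le k$, put
$$\kappa(\Sigma)=\sup\ \inf_{x\in C}\ \max_{1\le i\le k}\|T(a_i)x-T(b_i)x\|, \tag{4}$$
where the supremum is over all such actions in all Banach spaces. Fixed point equations are the case where $b_i$ is the identity.

Suppose that $P$ is commutative, and write it additively. Let $L$ be the least length of an integer combination of the $a_i-b_i$ which, in the group of differences of $P$, lies neither in $P$ nor in $-P$. We prove (Theorem 3) that $\kappa(\Sigma)=0$ if and only if $L=\infty$. If $P$ is also cancellative, then
$$\frac1L\le\kappa(\Sigma)\le\frac{12k}{L}.$$
This characterizes the commutative monoids that always have common approximate fixed points (Theorem 4). The simplest case of the lower bound gives a negative answer to the problem in [11].

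The lower bound comes from a construction that works for every monoid (Theorem 1). It shows that $\kappa(\Sigma)$ is $0$ or $1$ for a single equation (Theorem 2), and it leads to a characterization for positive cones of directed ordered groups (Theorem 5). For systems over other noncommutative monoids we obtain no complete criterion. The sets that we construct are not claimed to be weakly compact.

Section 4 returns to the iterations. Among all methods for commuting families, plain convex combinations as in (2) give the best residuals that can be guaranteed. If a countable cancellative commutative monoid always has common approximate fixed points, then (3) finds them, with constant $f$ and suitably chosen $T_n$.

Nested transport distances were used earlier by Bravo and Cominetti [14] to build extremal examples for one nonexpansive mapping. Here they are arranged along a partially ordered set, which makes the distance *concave* between incomparable positions. The positive results adapt Følner averaging to nonlinear mappings by running (1) through a Følner set in increasing order.

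## 2. Preliminaries

Let $P$ be a monoid; a semigroup is covered by adjoining an identity. A *representation* of $P$ consists of a set $C$ as above and nonexpansive mappings $T(p):C\to C$ with $T(1)=I$ and $T(pq)=T(p)T(q)$. No continuity in $p$ is assumed. We say that $P$ has the *common approximate fixed point property* (CAFPP) if
$$\inf_{x\in C}\max_{p\in K}\|x-T(p)x\|=0$$
for every representation and every nonempty finite $K\subset P$.

Elements $a,b\in P$ are *comparable* if $a\in bP$ or $b\in aP$. They are *separated* if there is no $p\in P$ for which $ap$ and $bp$ are comparable. If $a,b$ are separated, so are $ag,bg$ for every $g\in P$.

A commutative monoid $P$ is written additively. We denote its group of differences by $G$, the canonical map by $a\mapsto\bar a$, and the image of $P$ by $\bar P$. Thus $\bar a=\bar b$ if and only if $a+h=b+h$ for some $h\in P$. Consequently
$$a,b\text{ are separated}\iff\bar a-\bar b\notin\bar P\cup(-\bar P). \tag{5}$$
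If $P$ is cancellative, we identify $P$ with $\bar P$.

For a metric space $(Y,d)$, let $\mathcal P(Y)$ be the set of finitely supported probability measures on $Y$, with the Kantorovich distance
$$d_K(\mu,\nu)=\min_\gamma\sum_{v,w}\gamma(v,w)\,d(v,w).$$
The minimum is over measures $\gamma\ge0$ with marginals $\mu$ and $\nu$. By the Kantorovich–Rubinstein theorem [15], $d_K(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\varphi$. Hence $\mathcal P(Y)$ is affinely isometric to a convex subset of a normed space. The function
$$\mu\mapsto d_K(\mu,\delta_w)=\sum_v\mu(v)\,d(v,w) \tag{6}$$
is affine, and $w\mapsto\delta_w$ is an isometric embedding.

**Lemma 1.** *Let $\mu,\nu',\nu''\in\mathcal P(Y)$, $0<\lambda<1$ and $\nu=\lambda\nu'+(1-\lambda)\nu''$. Then $\mu=\lambda\mu'+(1-\lambda)\mu''$ for some $\mu',\mu''\in\mathcal P(Y)$ with*
$$d_K(\mu,\nu)\ge\lambda d_K(\mu',\nu')+(1-\lambda)d_K(\mu'',\nu'').$$

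*Proof.* Let $\gamma$ be optimal for $(\mu,\nu)$. For $w$ in the support of $\nu$, put $\gamma'(v,w)=\gamma(v,w)\nu'(w)/\nu(w)$, and define $\gamma''$ in the same way from $\nu''$. Then $\gamma=\lambda\gamma'+(1-\lambda)\gamma''$, and the second marginals of $\gamma',\gamma''$ are $\nu',\nu''$. Take $\mu',\mu''$ to be their first marginals. □

**Lemma 2.** *Let $P$ be commutative, let $\Gamma$ be a free abelian group with a finite or countable basis $e_1,e_2,\dots$, and let $\pi:\Gamma\to G$ be a homomorphism. There is a translation invariant partial order on $\Gamma$ such that*

(i) *$v\ge0$ implies $\pi(v)\in\bar P$;*

(ii) *$\pi(v)\in\bar P\cup(-\bar P)$ implies $v\ge0$ or $v\le0$;*

(iii) *$\pi(e_i)\in\bar P$ implies $e_i>0$.*

*Proof.* Declare $v\ge0$ if $\pi(v)\in\bar P$ and, in case also $-\pi(v)\in\bar P$, the vector $v$ is lexicographically nonnegative. Suppose that $v,w\ge0$ and $-\pi(v+w)\in\bar P$. Then $-\pi(v),-\pi(w)\in\bar P$, so $v$, $w$ and $v+w$ are lexicographically nonnegative. Hence the nonnegative elements are closed under addition. Antisymmetry and (i)–(iii) follow from the definition. □

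The next fact is classical; see Elliott [16]. We include its short proof.

**Lemma 3.** *Let $\mathbb Z^k$ carry a translation invariant total order, and let $\Delta$ be a finite set of nonnegative elements. There is a basis $c_1,\dots,c_k>0$ in which every element of $\Delta$ has nonnegative coordinates.*

*Proof.* Start from any basis of positive elements. Subtracting a smaller basis element from a larger one gives another such basis and enlarges the monoid that it generates. So it suffices to treat one element $v=\sum n_lc_l\ge0$ by these operations.

If some coordinate is negative, then the largest coordinate $n_i$ is positive and the smallest coordinate $n_j$ is negative. Subtract the smaller of $c_i,c_j$ from the larger. This replaces one of $n_i,n_j$ by $n_i+n_j$, which lies strictly between them. Either $\max n_l-\min n_l$ decreases, or it stays the same and fewer coordinates attain an extreme value. Hence the process ends. □

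**Lemma 4.** [17] *Let $\xi_n\ge0$ and $\xi_{n+1}\le(1-\beta_n)\xi_n+\delta_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\delta_n/\beta_n\to0$. Then $\xi_n\to0$.*

**Lemma 5.** (Følner, Reiter; see [18]) *For a discrete group $G$, each of the following is equivalent to amenability.*

(i) *For every finite $K\subset G$ and $\varepsilon>0$ there is a nonempty finite $A\subset G$ with $|A\setminus Ag^{-1}|\le\varepsilon|A|$ for all $g\in K$.*

(ii) *For every finite $K\subset G$ and $\varepsilon>0$ there is a probability vector $\mu\in\ell^1(G)$ whose left translates satisfy $\|g\mu-\mu\|_1\le\varepsilon$ for all $g\in K$.*

## 3. Main results

We begin with the lower bounds. For points of a metric space $(X,d)$, put
$$\Lambda(z_1,\dots,z_k)=\inf_{y\in X}\sum_{i=1}^kd(y,z_i).$$

**Lemma 6.** *Let $R$ be a finite partially ordered set and $Z$ a nonempty set. There are a metric space $(X,d)$ with $d\le1$ and sets $Z\subset X_r\subset X$, $r\in R$, each identified isometrically with a convex subset of a normed space, such that*

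(i) *$X_q\subset X_r$ whenever $q\le r$;*

(ii) *$\Lambda(z_1,\dots,z_k)\ge k-1$ for distinct $z_1,\dots,z_k\in Z$;*

(iii) *if $p_1,\dots,p_k\in R$ are pairwise incomparable, then $\Lambda$ is concave on $X_{p_1}\times\dots\times X_{p_k}$.*

Each $X_r$ has its own convex structure. The inclusions in (i) are isometric, but in general not affine.

*Proof.* **Step 1: construction.** List $R$ so that $q$ precedes $r$ whenever $q<r$. Start with $Z$, with distance $1$ between distinct points, and treat the elements of $R$ in turn.

Let $X'$ be the space constructed before the turn of $r$, and put
$$Y_r=Z\cup\bigcup_{q<r}X_q\subset X'.$$
Let $X_r$ be a copy of $\mathcal P(Y_r)$ in which $\delta_w$ is identified with $w$. All other elements of $X_r$ are new points, and we say that they are *born at $r$*. Keep the old metric on $X'$, use $d_K$ on $X_r$, and put
$$d(x,y)=\min\Big\{1,\ \inf_{w\in Y_r}\big[d(x,w)+d(w,y)\big]\Big\},\qquad x\in X_r,\ y\in X'. \tag{7}$$
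This is the usual gluing of two metric spaces along a common subspace, truncated at $1$. It satisfies the triangle inequality and extends both metrics. By (6), a new point has positive distance from $Y_r$, so $d$ is a metric.

Let $X$ be the final space. Property (i) is clear. Note that every point of $Y_r$ lies in $Z$ or is born at some $s<r$.

**Step 2.** *If $y\in Z$, or if $y$ is born at $q$ and $p\not\le q$, then $d(\cdot,y)$ is concave on $X_p$.*

We use induction on the turn at which $y$ appears. If $y$ is present before the turn of $p$, then (6) and (7) express $d(\cdot,y)$ on $X_p$ as an infimum of affine functions. Otherwise the turn of $q$ comes after that of $p$, and
$$d(y,x)=\min\Big\{1,\ \inf_{w\in Y_q}\big[d(y,w)+d(w,x)\big]\Big\},\qquad x\in X_p.$$
Each $w\in Y_q$ lies in $Z$ or is born at some $s<q$, in which case $p\not\le s$. By induction $d(w,\cdot)$ is concave on $X_p$. Therefore so is $d(y,\cdot)$.

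In particular, if $p\not\le q$, then $d(\cdot,y)$ is concave on $X_p$ for every $y\in X_q$.

**Step 3.** *If $p,q$ are incomparable, then $d$ is jointly concave on $X_p\times X_q$.*

We may assume that the turn of $p$ is the later one, and use (7) with $r=p$. Each $w\in Y_p$ lies in $Z$ or is born at some $s<p$, in which case $q\not\le s$. By (6) and Step 2, the function $(x,y)\mapsto d(x,w)+d(w,y)$ is concave on $X_p\times X_q$. Taking the infimum and truncating preserve concavity.

**Step 4: proof of (ii).** By Step 2, the function $\sum_id(\cdot,z_i)$ is concave on every $X_r$. A point $y$ born at $r$ is a convex combination in $X_r$ of points of $Y_r$. One of these earlier points therefore gives a sum that is no larger. Repeating this, we reach a point of $Z$, where the sum is at least $k-1$.

**Step 5: proof of (iii).** Let $z_i=\lambda z_i'+(1-\lambda)z_i''$ in $X_{p_i}$, where $0<\lambda<1$, and let $y\in X$. It suffices to find $y',y''\in X$ with
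$$\sum_id(y,z_i)\ge\lambda\sum_id(y',z_i')+(1-\lambda)\sum_id(y'',z_i''). \tag{8}$$

Suppose that $y$ is born at $r$ and $r>p_j$ for some $j$. Then $r\not\le p_i$ for all $i$, so $\sum_id(\cdot,z_i)$ is concave on $X_r$ by Step 2. As in Step 4, we replace $y$ by an earlier point without increasing the sum. After finitely many replacements we are in one of two cases.

In the first case, $y\in Z$, or $y$ is born at some $r$ with $p_i\not\le r$ for all $i$. Then Step 2 gives (8) with $y'=y''=y$.

In the second case, $y$ is born at some $p_j$. By Lemma 1 we can write $y=\lambda y'+(1-\lambda)y''$ in $X_{p_j}$ so that
$$d(y,z_j)\ge\lambda d(y',z_j')+(1-\lambda)d(y'',z_j'').$$
Step 3 gives the same inequality for every index $i\ne j$. Adding these inequalities proves (8). □

**Theorem 1.** *Every monoid $P$ has a representation on a set $C$ with $\operatorname{diam}C\le1$ such that*
$$\sum_{i=1}^k\|y-T(a_i)x\|\ge k-1\qquad\text{for all }x,y\in C \tag{9}$$
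*whenever $a_1,\dots,a_k\in P$ are pairwise separated. In particular, if $a,b$ are separated, then $\|T(a)x-T(b)x\|=1$ for every $x\in C$. If $P$ is countable, then $C$ can be taken in the space of continuous functions on $[0,1]$.*

*Proof.* For each finite $Q\subset P$, apply Lemma 6 with $Z=P$ and with $R$ the set of all subsets of $Q$, ordered by inclusion. Denote the resulting objects by $X_Q$, $d_Q$ and $\Lambda_Q$. For $p\in P$, let $X_{Q,p}\subset X_Q$ be the set attached to $Q\cap pP\in R$. We regard it as a convex subset of the unit ball of a normed space $E_{Q,p}$.

We have $X_{Q,pg}\subset X_{Q,p}$ for all $p,g\in P$. Moreover, if $a,b\in Q$ are not comparable, then neither of the sets $Q\cap aP$ and $Q\cap bP$ contains the other.

Let $\mathcal U$ be an ultrafilter on the finite subsets of $P$ that contains $\{Q:Q\supset Q_0\}$ for every finite $Q_0$. On the vector space of bounded families $x=(x_{Q,p})$ with $x_{Q,p}\in E_{Q,p}$, consider the seminorm
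$$\|x\|=\sup_{p\in P}\ \lim_{Q\to\mathcal U}\|x_{Q,p}\|.$$
Let $C_0$ consist of the families with $x_{Q,p}\in X_{Q,p}$ such that
$$\lim_{Q\to\mathcal U}\Lambda_Q(x_{Q,a_1},\dots,x_{Q,a_k})\ge k-1 \tag{10}$$
for every $k$ and all pairwise separated $a_1,\dots,a_k$.

The family $x_{Q,p}=p\in Z$ belongs to $C_0$ by Lemma 6(ii). The set $C_0$ is convex by Lemma 6(iii), which applies as soon as $Q\supset\{a_1,\dots,a_k\}$. For $x,y\in C_0$ we have
$$\|x-y\|=\sup_{p\in P}\ \lim_{Q\to\mathcal U}d_Q(x_{Q,p},y_{Q,p})\le1. \tag{11}$$

Define
$$(T(g)x)_{Q,p}=x_{Q,pg},$$
where the right side is regarded as a point of $X_{Q,p}$. Right translates of separated elements are separated, so $T(g)$ maps $C_0$ into itself. It is nonexpansive by (11). Also $T(1)=I$ and $T(g)T(h)=T(gh)$. Taking $p=1$ in (11) and using (10), we get
$$\sum_i\|y-T(a_i)x\|\ge\lim_{Q\to\mathcal U}\sum_id_Q(y_{Q,1},x_{Q,a_i})\ge k-1.$$

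Now divide by the kernel of the seminorm, complete, and let $C$ be the closure of the image of $C_0$. The mappings $T(g)$ and the inequality (9) extend by continuity. The choice $k=2$ and $y=T(a)x$ gives the second assertion.

If $P$ is countable, the smallest closed convex invariant subset of $C$ containing a given point is separable. The last assertion then follows from the Banach–Mazur theorem. □

**Theorem 2.** *Let $P$ be any monoid, and let $\Sigma$ be the single equation $T(a)x=T(b)x$. Then $\kappa(\Sigma)=1$ if $a,b$ are separated, and $\kappa(\Sigma)=0$ otherwise.*

*Proof.* The first case is contained in Theorem 1. In the second case we may assume that $ap=bpc$ for some $p,c\in P$. Choose $z$ with $\|z-T(c)z\|<\varepsilon$ and put $x=T(p)z$. Then
$$\|T(a)x-T(b)x\|=\|T(bp)T(c)z-T(bp)z\|<\varepsilon.\qquad\square$$

We turn to the upper bounds. From now on
$$\beta_n=\frac2{n+2}.$$
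The next lemma compares two runs of the same iteration whose time steps mostly coincide.

**Lemma 7.** *Let $J$ be a totally ordered set. For $s\le t$ in $J$, let $U(t,s):C\to C$ be nonexpansive, with $U(t,t)=I$ and $U(t,s)U(s,r)=U(t,r)$. Let $s_0<\dots<s_n$ and $t_0<\dots<t_n$ be points of $J$ such that $t_i\le s_i$ for all $i$ and*
$$U(s_i,s_{i-1})=U(t_i,t_{i-1})=:V_i,\qquad1\le i\le n.$$
*Given $u\in C$, put*
$$z_0=u,\qquad z_i=\beta_iu+(1-\beta_i)V_iz_{i-1}. \tag{12}$$
*If exactly $m$ of the points $s_i$ are not among the points $t_j$, then*
$$\|z_n-U(s_n,t_n)z_n\|\le\frac{6m}{n+2}\operatorname{diam}C.$$

*Proof.* We may assume that $m\ge1$, that $\operatorname{diam}C=1$, and that $J=A\cup B$, where $A=\{s_i\}$ and $B=\{t_j\}$. Then $|A\setminus B|=|B\setminus A|=m$.

For $t\ge s_0$, let $i=i(t)$ and $j=j(t)$ be the largest indices with $s_i\le t$ and $t_j\le t$. Then $0\le j-i\le m$. Put
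$$x(t)=U(t,s_i)z_i,\qquad y(t)=U(t,t_j)z_j,\qquad\Phi(t)=(i+1)(i+2)\|x(t)-y(t)\|.$$

Let $t>s_0$, and let $t^-$ be its predecessor in $J$. The points $x=U(t,t^-)x(t^-)$ and $y=U(t,t^-)y(t^-)$ satisfy $\|x-y\|\le\|x(t^-)-y(t^-)\|$. We shall use
$$(i+1)(i+2)(1-\beta_i)=i(i+1),\qquad(i+1)(i+2)\beta_i=2(i+1).$$

If $t=s_i\notin B$, then $x(t)=\beta_iu+(1-\beta_i)x$ and $y(t)=y$. Hence $\Phi(t)\le\Phi(t^-)+2(i+1)$.

If $t=t_j\notin A$, then $x(t)=x$ and $y(t)=\beta_ju+(1-\beta_j)y$. Since $\beta_j\le\beta_i$, again $\Phi(t)\le\Phi(t^-)+2(i+1)$.

If $t=s_i=t_j$, then
$$x(t)-y(t)=(1-\beta_i)(x-y)+(\beta_i-\beta_j)(u-y).$$
Hence
$$\Phi(t)\le\Phi(t^-)+\frac{2(j-i)(i+1)}{j+2}\le\Phi(t^-)+2m.$$

Thus each of the $2m$ points outside $A\cap B$ contributes at most $2(n+1)$, and each point of $A\cap B$ contributes at most $2m$. The initial value $\Phi(s_0)\le2$ obeys both bounds. Therefore $\Phi(s_n)\le6m(n+1)$. Since $i(s_n)=j(s_n)=n$, this is the assertion. □

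**Theorem 3.** *Let $P$ be a commutative monoid, and let $\Sigma$ be the system $T(a_i)x=T(b_i)x$, $1\le i\le k$. Define $\pi:\mathbb Z^k\to G$ by $\pi(v)=\sum_iv_i(\bar a_i-\bar b_i)$, and put*
$$L=\min\big\{\|v\|_1:\ \pi(v)\notin\bar P\cup(-\bar P)\big\},$$
*with $L=\infty$ if there is no such $v$. Then*

(i) *$\kappa(\Sigma)\ge1/L$;*

(ii) *$\kappa(\Sigma)=0$ if and only if $L=\infty$;*

(iii) *if $P$ is cancellative, then $\kappa(\Sigma)\le12k/L$.*

*Proof.* **The lower bound.** Let $L<\infty$, and let $v$ attain the minimum. Write $\pi(v)=\sum_{l=1}^L(\bar p_l-\bar q_l)$, where each $(p_l,q_l)$ is one of the pairs $(a_i,b_i)$ or $(b_i,a_i)$. By (5), the elements $a=\sum p_l$ and $b=\sum q_l$ are separated. In the representation of Theorem 1, replace the $p_l$ by the $q_l$ one at a time. Commutativity and nonexpansiveness give
$$1=\|T(a)x-T(b)x\|\le\sum_{l=1}^L\|T(p_l)x-T(q_l)x\|\le L\max_i\|T(a_i)x-T(b_i)x\|$$
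for every $x\in C$. This proves (i).

**The upper bound.** Assume that $P$ is cancellative or that $L=\infty$. We claim that
$$\kappa(\Sigma)\le\frac{6k}{r+k}\qquad\text{for every integer }r\ge0\text{ with }2r+1<L. \tag{13}$$

Order $\mathbb Z^k$ by Lemma 2. Every $v$ with $\|v\|_1\le2r+1$ is comparable with $0$ in this order. In particular, we can choose $g_i\in\{e_i,-e_i\}$ with $g_i>0$. Put
$$A=\Big\{v\in\{0,1,2,\dots\}^k:\ \sum_lv_l\le r\Big\},\qquad J_i=A\cup(A-g_i).$$
Any two points of $J_i$ are at $\ell^1$-distance at most $2r+1$, so $J_i$ is totally ordered. Moreover,
$$|A\setminus(A-g_i)|=\binom{r+k}{k}-\binom{r+k-1}{k}=\frac{k}{r+k}\,|A|. \tag{14}$$

Let $\Delta$ be the finite set of differences $t-s$, where $s\le t$ belong to the same $J_i$. We need a homomorphism $\theta$ from the monoid generated by $\Delta$ into $P$ such that $\overline{\theta(v)}=\pi(v)$. If $P$ is cancellative, take $\theta=\pi$. If $L=\infty$, the order on $\mathbb Z^k$ is total. In that case take the basis $c_1,\dots,c_k$ of Lemma 3, choose $\theta(c_l)\in P$ with image $\pi(c_l)$, and extend additively.

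List $A$ as $s_0<\dots<s_n$. Given a representation with $\operatorname{diam}C\le1$, let $z=z_n$ be the last point of (12) with $V_l=T(\theta(s_l-s_{l-1}))$. This point does not depend on $i$. Apply Lemma 7 on $J_i$, with $U(t,s)=T(\theta(t-s))$ and $t_l=s_l-g_i$. By (14),
$$\|z-T(\theta(g_i))z\|\le\frac{6k}{r+k},\qquad1\le i\le k.$$

If $g_i=e_i$, there is $h_i\in P$ with $a_i+h_i=b_i+\theta(g_i)+h_i$. If $g_i=-e_i$, the same holds with $a_i$ and $b_i$ interchanged. Put $h=\sum h_i$ and $x=T(h)z$. In the first case,
$$\|T(a_i)x-T(b_i)x\|=\|T(b_i+h)T(\theta(g_i))z-T(b_i+h)z\|\le\frac{6k}{r+k},$$
and the second case is symmetric. This proves (13).

If $L=\infty$, let $r\to\infty$ in (13). Together with (i), this gives (ii).

For (iii), we may now assume that $L<\infty$. The case $L=1$ is trivial. If $L\ge2$, then $k\ge2$, because $\bar P\cup(-\bar P)$ is closed under integer multiples. Take $r=\lfloor L/2\rfloor-1$. Then $2r+1<L$ and $r+k\ge L/2$, so (13) gives (iii). □

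**Theorem 4.** *For a commutative monoid $P$, the following are equivalent.*

(i) *$P$ has the CAFPP.*

(ii) *In every representation, $\inf_x\|T(a)x-T(b)x\|=0$ for all $a,b\in P$.*

(iii) *For all $a,b\in P$ there are $c,h\in P$ with $a+h=b+c+h$ or $b+h=a+c+h$.*

*If these conditions fail, there are $a,b\in P$ and a representation in which $\|T(a)x-T(b)x\|=\operatorname{diam}C=1$ for every $x\in C$.*

*Proof.* The triangle inequality gives (i)⇒(ii). Condition (iii) says that $P$ has no separated pair, so Theorem 1 gives (ii)⇒(iii) and the last assertion. If (iii) holds, then $G=\bar P\cup(-\bar P)$. Hence $L=\infty$ for every system, and Theorem 3 gives (i). □

Without commutativity, amenability enters as a second condition. A *directed ordered group* is a group with a partial order that is invariant under left and right multiplication, and in which any two elements have an upper bound.

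**Theorem 5.** *The positive cone $P=\{g:g\ge1\}$ of a directed ordered group $G$ has the CAFPP if and only if $G$ is amenable and its order is total.*

*Proof.* Suppose that $P$ has the CAFPP. If $g,h\in G$ were incomparable, choose $c\ge g^{-1},h^{-1}$. Then $a=cg$ and $b=ch$ lie in $P$, and $ap,bp$ are incomparable for every $p$. So $a,b$ are separated, and Theorem 1 contradicts the CAFPP. Hence the order is total.

Next, let $P$ act by left translation on the probability vectors in $\ell^1(G)$. The CAFPP gives Lemma 5(ii) for finite subsets of $P$. Since $G=P\cup P^{-1}$, the group is amenable.

Conversely, let $G$ be amenable and totally ordered. Given a finite $K\subset P$ and $\varepsilon>0$, take $A=\{s_0<\dots<s_n\}$ from Lemma 5(i). After a left translation, we may assume that $s_n=1$. For $g\in K$, apply Lemma 7 with $U(t,s)=T(ts^{-1})$ and $t_i=s_ig^{-1}$. The point $z_n$ does not depend on $g$, and $\|z_n-T(g)z_n\|\le6\varepsilon\operatorname{diam}C$. □

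**Example 1.** *Let $P=\{0,1,2,\dots\}^m$, which describes $m$ commuting mappings with no further relations. Then $\kappa(\Sigma)=0$ if and only if all $a_i-b_i$ are integer multiples of one element of $P$. For two commuting mappings $S,T$, the equation $Sx=Tx$ has $\kappa=1$. The system $Tx=x$, $T^NSx=x$ has*
$$\frac1{N+2}\le\kappa\le\frac{24}{N+2}.$$

*Proof.* On a subgroup of $\mathbb Z^m$ contained in $P\cup(-P)$, the sum of the coordinates is injective. Such a subgroup is therefore cyclic, and the first assertion follows from Theorem 3. The equation $Sx=Tx$ has $L=1$. For the last system, $\pi(v)=(v_1+Nv_2,\,v_2)$. The least value of $\|v\|_1$ for which these two coordinates have opposite signs is $N+2$. □

**Example 2.** *A submonoid $P$ of $[0,\infty)$ has the CAFPP if and only if $|a-b|\in P$ for all $a,b\in P$.*

*Proof.* This is condition (iii) of Theorem 4. □

Thus $[0,\infty)$ has the CAFPP, with no continuity or measurability in the parameter, while $\{0,2,3,4,\dots\}$ does not. With two parameters, continuity does not help.

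**Example 3.** *There are two commuting strongly continuous one-parameter nonexpansive semigroups $S_1(t)$, $S_2(t)$ on a closed convex set of diameter $1$ such that $\|S_1(1)F-S_2(1)F\|=1$ at every point $F$ of the set.*

*Proof.* Take the representation of $P=\{0,1,2,\dots\}^2$ from Theorem 1. Consider the Bochner integrable functions $F:[0,1)^2\to C$, with the $L^1$ norm. Extend each $F$ to $[0,\infty)^2$ by $F(\omega+p)=T(p)F(\omega)$, $p\in P$. Translation by $\tau\in[0,\infty)^2$ preserves this rule and is strongly continuous in $\tau$. It is nonexpansive, because each $T(p)$ is nonexpansive and translation modulo $\mathbb Z^2$ preserves measure. Let $S_i(t)$ be translation by $te_i$. Then $(S_i(1)F)(\omega)=T(e_i)F(\omega)$, and the assertion follows by integration. □

## 4. Applications to iterations for countable families

We first determine all the residuals that can be guaranteed for a commuting family.

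**Theorem 6.** *Let $N$ be a nonempty finite or countable index set, and let $r_k\in[0,1]$ for $k\in N$. The following are equivalent.*

(i) *For every nonempty bounded closed convex set $C$ in a Banach space and every commuting family $\{T_k\}_{k\in N}$ of nonexpansive self-mappings of $C$, there is a sequence $\{z_n\}\subset C$ with*
$$\limsup_{n\to\infty}\|z_n-T_kz_n\|\le r_k\operatorname{diam}C\qquad\text{for all }k\in N.$$

(ii) $\sum_{k\in N}(1-r_k)\le1$.

*If* (ii) *holds, choose $\lambda_k\ge1-r_k$ with $\sum\lambda_k=1$. Then the sequence*
$$z_0=u\in C,\qquad z_n=\beta_nu+(1-\beta_n)\sum_{k\in N}\lambda_kT_kz_{n-1}$$
*satisfies the inequalities in* (i), *whether or not the mappings commute.*

*Proof.* Assume (i). By (5), the generators of the free commutative monoid on $N$ are pairwise separated. Let $T_k$ be their images in the representation of Theorem 1. For every finite $K\subset N$, inequality (9) with $x=y=z_n$ gives
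$$|K|-1\le\sum_{k\in K}\limsup_n\|z_n-T_kz_n\|\le\sum_{k\in K}r_k.$$
This proves (ii).

Assume (ii), and put $V=\sum\lambda_kT_k$. Apply Lemma 7 with $J=\mathbb Z$, $U(t,s)=V^{t-s}$, $s_i=i$ and $t_i=i-1$. It gives $\|z_n-Vz_n\|\to0$. Finally, $\|Vz_n-T_kz_n\|\le(1-\lambda_k)\operatorname{diam}C$. □

For two mappings, the sequence in Theorem 6 is (2) with $f\equiv u$ and $\alpha_n\equiv\alpha$. It guarantees the relative residuals $1-\alpha$ for $S$ and $\alpha$ for $T$. No method can improve one of these guarantees without worsening the other, even when $S$ and $T$ commute. In particular, in a general Banach space, driving the residual of $T$ to zero may force that of $S$ up to $\operatorname{diam}C$.

The freedom to vary $T_n$ in (3) gives more when the family has more relations. For countable cancellative commutative monoids, it yields common approximate fixed points whenever any method is guaranteed to do so.

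**Theorem 7.** *For a countable cancellative commutative monoid $P$, the following are equivalent.*

(i) *$P$ has the CAFPP.*

(ii) *Any two elements of $P$ are comparable.*

(iii) *There is a sequence $\{q_n\}\subset P$ with the following property. Take any representation of $P$ on a set $C$, any $u,x_1\in C$, any mapping $S:C\to C$, and any $\{\alpha_n\}\subset[0,1]$ with $\alpha_n/\beta_n\to0$. Then the iteration* (3), *with $f\equiv u$, $\beta_n=2/(n+2)$ and $T_n=T(q_n)$, satisfies*
$$\lim_{n\to\infty}\|x_n-T(p)x_n\|=0\qquad\text{for every }p\in P.$$

*Proof.* Theorem 4 gives (i)⇔(ii), and (iii)⇒(i) is clear. Assume (ii). Let $\Gamma$ be the free abelian group on $e_1,e_2,\dots$, and choose $\pi:\Gamma\to G$ so that the elements $\pi(e_i)$ list $P$, with repetitions allowed. The order of Lemma 2 is then total, and every $e_i$ is positive. Put
$$F_j=\Big\{\sum_{l=1}^jn_le_l:\ n_l\in\{0,1,\dots,j\}\Big\}.$$
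For $j\ge i$ we have $|F_j\setminus(F_j-e_i)|=|F_j|/(j+1)$.

For $j=1,2,\dots$ in turn, take $j|F_{j+1}|$ translates of $F_j$, placing each of these blocks entirely above the preceding ones. List their union as $s_0<s_1<\cdots$, and put $A_n=\{s_0,\dots,s_n\}$.

The set $A_n$ consists of complete blocks and at most one incomplete block. If the latter is part of a translate of $F_{j+1}$, it is preceded by at least $j|F_{j+1}|$ points. Its size is therefore $o(n)$. Each $F_j$ is used only finitely often, so for every fixed $i$,
$$|A_n\setminus(A_n-e_i)|=o(n). \tag{15}$$

Put $q_n=\pi(s_n-s_{n-1})\in P$, and define $z_n$ by (12) with $V_n=T(q_n)$. Apply Lemma 7 with $U(t,s)=T(\pi(t-s))$ and $t_l=s_l-e_i$. By (15), $\|z_n-T(\pi(e_i))z_n\|\to0$ for every $i$.

Finally, (3) gives
$$\|x_{n+1}-z_n\|\le(1-\beta_n)\|x_n-z_{n-1}\|+\alpha_n\operatorname{diam}C.$$
By Lemma 4, $\|x_{n+1}-z_n\|\to0$. Since each $T(p)$ is nonexpansive, (iii) follows. □
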